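# Lattice Polytopes of Type B without Flag Triangulations and with Arbitrarily Large Gröbner Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lattice polytope has type B if it is defined by inequalities $\pm x_i\le b$ and $\pm x_i\pm x_j\le b$. The indicator functions of the integer points of such polytopes are basic examples of functions that are L-extendable through their local convex extensions. On each unit hypercube these polytopes have a quadratic (regular, unimodular and flag) triangulation, given by a reflected Freudenthal division. Haase, Paffenholz, Piechnik and Santos asked whether the whole polytope always has one.

We answer this question negatively in two ways. First, there is a reflexive lattice polytope of type B with no flag lattice triangulation, regular or not. Second, for every $k\ge3$ there is a reflexive lattice polytope of type B for which every regular lattice triangulation has a minimal nonface of size $k$, and every Gröbner basis of the toric ideal has an element of degree at least $k$. The constructions use Ramsey theorems, and their dimensions are very large.

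**Keywords:** Discrete convex analysis; L-extendability; D-convexity; Flag triangulation; Root system; Gröbner basis

## 1. Introduction

Several classes of functions in discrete convex analysis have two descriptions, one by a simplicial division and one by a pair of midpoint operators. Examples are $\mathrm L^\natural$-convex functions [17] and Fujishige's UJ-convex and D-convex functions [9]. The operators send two integer points to the ends of the edge, or to the vertex, containing their midpoint. For the Freudenthal division and its reflections, they also determine all the simplices. This is because the division is *flag*: vertices span a simplex as soon as they are pairwise joined by edges.

Yokoyama, Iwamasa and Kimura [22] studied the functions whose local convex extension gives an L-convex relaxation in the sense of Hirai [12]. They proved that these are the integrally convex functions that are D-convex on every unit hypercube. They also showed, using the set $\{0,1\}^3\cup\{(-1,0,0),(2,1,0)\}$, that the local reflected Freudenthal divisions may be incompatible. That example is easily repaired: coning the Freudenthal division of the cube to the two extra points gives a flag unimodular division. One may therefore hope that some flag division is always available, even when no discordant Freudenthal division is.

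For indicator functions, this leads to an open problem on lattice polytopes. Lattice polytopes whose facet normals are roots of type A have quadratic triangulations [4, 14]. Haase, Paffenholz, Piechnik and Santos proved that those of type B have regular unimodular triangulations [11, Proposition 3.4], and asked whether they have quadratic ones [11, Section 1.5.2]. A positive answer would give quadratic Gröbner bases, and hence the Koszul property. That property was stated in [19], but the argument was later found to give only normality [5, Section 7].

We first show that some lattice polytope of type B has no flag lattice triangulation at all (Theorem 2). Neither regularity nor unimodularity is assumed.

We then show that, for regular triangulations, no bounded weakening of flagness holds (Theorem 4). For every $k\ge3$ there is a lattice polytope of type B all of whose regular lattice triangulations have a minimal nonface of size $k$. Every Gröbner basis of its toric ideal has degree at least $k$. In terms of optimization, give its integer points arbitrary generic costs, and consider writing a vector as a cheapest sum of $k$ of them. Then some nonoptimal solution cannot be improved by changing fewer than $k$ summands. All our polytopes are reflexive and lie in $[-1,1]^N$.

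The proofs start from a construction that realizes a large family of overlapping stable set polytopes as faces of one polytope of type B (Theorem 1). Ramsey theory makes a triangulation behave uniformly on a subfamily of these faces. For regular triangulations, a four-term identity then reduces the problem to a single weight on a unit hypercube. Finally, we show that no weight is good for all D-convex subsets of a large hypercube (Theorem 3). The last two steps use the characterization of D-convex sets in [22].

Some of these ideas have earlier counterparts. Making an unknown object uniform by a Ramsey theorem is a standard method in constraint satisfaction [3]. The four-vertex path in Theorem 2 is suggested by Chvátal's obstruction to perfect orders [6]. The reduction to a single weight resembles Scow's collapse of ordered-graph indiscernibles [20]. The Fano matroid polytope was recently shown to have no quadratic triangulation [1, 7]; that result concerns polytopes whose edges, rather than facet normals, are roots.

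## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, and $\overline X$ for the convex hull of $X$. A *lattice polytope* has its vertices in $\mathbb Z^N$. It has *type B* if it is defined by inequalities $\pm x_i\le b$ and $\pm x_i\pm x_j\le b$ $(i\ne j)$ with integer right-hand sides. It is *reflexive* if it is defined by inequalities $\langle a,x\rangle\le1$ with $a\in\mathbb Z^N$.

For a graph $G=(V,E)$, put
$$Q(G)=\{y\in[0,1]^V\mid y_u+y_v\le1\ (uv\in E)\}.$$
Its integer points are the characteristic vectors $\chi_A$ of the stable sets $A$. If $G$ is bipartite, these are its vertices. For $S\subseteq V$, we regard $Q(G[S])$ as a subset of $\mathbb R^V$ by appending zeros.

### 2.2. Triangulations and toric ideals

We refer to [8, 21] for the facts in this subsection. A *lattice triangulation* is a triangulation whose vertices are integer points. It induces a triangulation of every face of the polytope. We identify simplices with their vertex sets. A *minimal nonface* is an inclusion-minimal set of vertices that is not a simplex. Thus a triangulation is flag exactly when all its minimal nonfaces have size two.

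Let $X\subseteq\mathbb Z^N$ be finite. A weight $w:X\to\mathbb R$ is *generic* if its values are linearly independent over $\mathbb Q$. The lower convex hull of the points $(x,w(x))$ then induces a triangulation $\mathcal T_w$ of $\overline X$. The *regular* triangulations with vertices in $X$ are those obtained in this way. A set $M\subseteq X$ is a simplex of $\mathcal T_w$ if and only if $\lambda=\chi_M$ is optimal for
$$\min\Big\{\sum_{x\in X}\lambda_xw(x)\ \Big|\ \lambda\ge0,\ \sum_{x\in X}\lambda_x(x,1)=\sum_{x\in M}(x,1)\Big\}.\tag{1}$$

The *toric ideal* of $X$, over any field, lies in the polynomial ring with variables $t_x$ $(x\in X)$. It is spanned by the binomials $t_{x^1}\cdots t_{x^m}-t_{y^1}\cdots t_{y^m}$ with $\sum x^i=\sum y^i$. For every term order, its initial ideal is the initial ideal for some generic weight $w$. A monomial belongs to this initial ideal exactly when another monomial of the same degree and sum has smaller weight. The toric ideal of a lattice polytope is that of its set of integer points.

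**Definition 1.** A set $M\subseteq X$ is *critical* for $(X,w)$ if

1. every proper subset of $M$ is a simplex of $\mathcal T_w$, and
2. some $M'\subseteq X$ has the same cardinality and sum as $M$ and smaller total weight.

By (1), a critical set $M$ with $|M|\ge2$ is a minimal nonface of $\mathcal T_w$, and $\prod_{x\in M}t_x$ is a minimal generator of the initial ideal.

### 2.3. L-extendability and D-convex sets

For $x\in\mathbb R^N$, let $C(x)$ be the box with corners $\lfloor x\rfloor$ and $\lceil x\rceil$. The *local convex extension* $\tilde f(x)$ of $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$ is the value at $x$ of the convex envelope of $f$ on $C(x)\cap\mathbb Z^N$.

The hyperplanes $x_i\pm x_j=b$ and $2x_i=b$ $(b\in\mathbb Z)$ cut $\mathbb R^N$ into the $\frac12\mathrm{UJ}$ simplicial division. A function on $(\frac12\mathbb Z)^N$ is $\frac12\mathrm{UJ}$-convex exactly when its interpolation over this division is convex [12]. If the restriction of $\tilde f$ to $(\frac12\mathbb Z)^N$ has this property, then $f$ is *L-extendable through its local convex extension* [22].

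A nonempty set $Y\subseteq\{0,1\}^n$ is *D-convex* if it becomes closed under componentwise minimum and maximum after some coordinates are reflected. Let $I_Y$ be the set of coordinates that are not constant on $Y$. Two points of $Y$ form a *relative opposite pair* if they differ in every coordinate of $I_Y$.

**Lemma 1** ([22, Theorem 2]). *A nonempty set $Y\subseteq\{0,1\}^n$ is D-convex if and only if it is closed under componentwise majority and contains a relative opposite pair.*

We also use the Baker–Pixley theorem [2]: if $Y$ is majority-closed, then it contains every point that agrees with some point of $Y$ on each set of at most two coordinates.

### 2.4. Two Ramsey theorems

A relational structure is *irreducible* if any two distinct elements occur together in a tuple of some relation. A *copy* always means an induced, order-preserving copy.

The Nešetřil–Rödl theorem [18] (see also [13]) states the following. Let $\mathcal K$ be the class of all finite linearly ordered structures, in a finite relational language, that omit a given family of irreducible induced substructures. For $A,B\in\mathcal K$ and $r\ge1$, there is $H\in\mathcal K$ such that every $r$-coloring of the copies of $A$ in $H$ is constant on those inside some copy of $B$.

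A *marked graph* is a finite graph with a linear order on its vertices and a set of nonadjacent vertex pairs, called *forbidden pairs*. A vertex set is *admissible* if it contains no forbidden pair. Let $\mathcal K_m$ be the class of marked graphs in which every admissible set has at most $m$ elements and induces a bipartite graph. In a *disjoint union* of marked graphs, the parts are placed one after another, and all pairs from different parts are forbidden. This operation preserves $\mathcal K_m$.

**Lemma 2.** *For $B\in\mathcal K_m$ and $r\ge1$, there is $H\in\mathcal K_m$ with the following property. For every $r$-coloring of the admissible sets of $H$, there is a copy of $B$ in which admissible sets inducing isomorphic ordered graphs have the same color.*

*Proof.* Describe a marked graph by two disjoint, symmetric, irreflexive relations: "adjacent", and "neither adjacent nor forbidden". The irreducible substructures are then the admissible sets. Hence $\mathcal K_m$ is defined by omitting irreducible structures, of size at most $m+1$. Apply the Nešetřil–Rödl theorem successively, once for each ordered bipartite graph $A$ with at most $m$ vertices and no forbidden pair. ∎

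A *cube embedding* is a map $\varphi:\{0,1\}^d\to\{0,1\}^n$ such that each component of $\varphi(t)$ is one of $0,1,t_j,1-t_j$, and every $j\in[d]$ occurs. It is affine and injective, commutes with majority, and preserves relative opposite pairs. By Lemma 1, it maps D-convex sets to D-convex sets.

**Lemma 3** (Graham–Rothschild [10]). *For $d,r\ge1$ there is $n$ such that every $r$-coloring of the two-element subsets of $\{0,1\}^n$ is constant on those contained in the image of some cube embedding of $\{0,1\}^d$.*

This is their theorem for one-parameter sets, with $\{0,1\}$ as alphabet and set of constants, and with the group of order two acting on it.

## 3. A Construction of Lattice Polytopes of Type B

A *literal* is one of the $2N$ functions $\pm x_i$ on $\mathbb R^N$. The literals $x_i$ and $-x_i$ are *complementary*. A graph $\Gamma$ on the literals is *good* if no edge joins complementary literals and every odd cycle contains two complementary literals. Put
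$$P_\Gamma=\{x\in[-1,1]^N\mid \ell(x)+\ell'(x)\le1\text{ for every edge }\ell\ell'\text{ of }\Gamma\}.$$

**Lemma 4.** *If $\Gamma$ is good, then $P_\Gamma$ is a reflexive lattice polytope of type B. The indicator function of $P_\Gamma\cap\mathbb Z^N$ is L-extendable through its local convex extension.*

*Proof.* Let $x\in P_\Gamma$ be nonintegral, and let $U$ be the set of literals with value in $(0,1)$ at $x$. It contains exactly one literal for each nonintegral coordinate. In particular, it has no complementary pair, so $\Gamma[U]$ is bipartite.

Increase the literals on one side of a bipartition by $\varepsilon$, and decrease those on the other side by $\varepsilon$. Integer coordinates do not change. In a tight inequality $\ell+\ell'=1$, both values lie in $[0,1]$. Either both are integers or both literals belong to $U$, so the inequality remains tight. The perturbed point therefore lies in $P_\Gamma$ for all small $\varepsilon$ of either sign.

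It follows that $P_\Gamma$, and its intersection with any box with integer corners, have only integer vertices. This proves the first assertion. It also shows that the local convex extension in the second assertion is the indicator function of $P_\Gamma$. That function is convex, and $P_\Gamma$ is a union of $\frac12\mathrm{UJ}$-simplices, so the second assertion follows. ∎

We now place prescribed stable set polytopes on the boundary of $P_\Gamma$. It is essential that one affine map serves for all of them, so that their common faces stay identified.

**Theorem 1 (Simultaneous realization of faces).** *Let $H$ be a marked graph on $V$ in which every admissible set induces a bipartite graph. There are a good graph $\Gamma$ and an injective affine map $\iota:\mathbb R^V\to\mathbb R^N$ such that, for every admissible $S$, the set $\iota(Q(H[S]))$ is a face of $P_\Gamma$. The integer points of this face are the points $\iota(\chi_A)$ with $A\subseteq S$ stable.*

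*Proof.* Call a pair $(u,e)$, where $e$ is an edge at $u$, an *arm at $u$*. Introduce a variable $x_u$ for each vertex. For each unordered pair of arms $(u,e),(u',e')$ with $\{u,u'\}$ forbidden, introduce a variable $z$. Assign the literal $z$ to one of these arms and $-z$ to the other.

If $\ell_1,\dots,\ell_m$ are the literals assigned to $(u,e)$, put into $\Gamma$ the path
$$x_u,\ p_0,\ \ell_1,\ p_1,\ \dots,\ \ell_m,\ p_m,\ t_{u,e},\tag{2}$$
where $p_0,\dots,p_m,t_{u,e}$ are new variables belonging to this arm. For each edge $e=uv$, join $t_{u,e}$ to $t_{v,e}$. Finally, introduce a variable $o$ and join it to all literals $-x_u$ and $-t_{u,e}$.

Apart from isolated literals and the star at $o$, the graph $\Gamma$ is obtained from $H$ by replacing each edge with a path of odd length. An odd cycle of $\Gamma$ thus comes from an odd cycle of $H$, which contains a forbidden pair $\{u,u'\}$. The cycle of $\Gamma$ traverses an arm at $u$ and an arm at $u'$, so it contains complementary literals. Hence $\Gamma$ is good.

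Define $\iota(y)$ by
$$o=1,\qquad x_u=t_{u,e}=y_u,\qquad p_j=1-y_u\ \text{ on the arms at }u,\qquad z=y_u-y_{u'},$$
where $z$ lies on an arm at $u$ and $-z$ lies on an arm at $u'$.

On the face $o=1$, the inequalities $x_u\ge0$ and $t_{u,e}\ge0$ are valid. For admissible $S$, the following conditions therefore define a face $F$ of $P_\Gamma$:

- $o=1$;
- for $u\in S$, every edge inequality along the paths (2) at $u$ is tight;
- for $u\notin S$, we have $x_u=0$, and $t_{u,e}=0$ and $p_j=1$ on every arm at $u$.

Take a point of $F$ and put $y_u=x_u$. On an arm at $u\in S$, tightness gives $p_j=1-y_u$ and $\ell_j=t_{u,e}=y_u$. On an arm at $u\notin S$, we have $\ell_j\le0$.

Now let $z$ and $-z$ lie on arms at $u$ and $u'$, respectively. At most one of $u,u'$ belongs to $S$. If one does, then $z=y_u-y_{u'}$. If neither does, then $z\le0$ and $-z\le0$, and the same equation holds. So the point equals $\iota(y)$. The edges $t_{u,e}t_{v,e}$ give $y\in Q(H[S])$.

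Conversely, let $y\in Q(H[S])$. At $\iota(y)$, a literal $\ell_j$ on an arm at $u$ has value $y_u-y_{u'}\le y_u$. Equality holds when $u\in S$, because then $u'\notin S$. The other conditions are immediate, so $\iota(y)\in F$.

Finally, $\iota(y)$ is integral exactly when $y$ is. ∎

## 4. Obstructions to Triangulations with Small Nonfaces

### 4.1. Flag triangulations

**Theorem 2 (No flag triangulation).** *There is a reflexive lattice polytope $P\subseteq[-1,1]^N$ of type B that has no flag lattice triangulation. The indicator function of $P\cap\mathbb Z^N$ is L-extendable through its local convex extension.*

*Proof.* Consider the path with vertices $a,b,c,d$ and edges $ab,bc,cd$, with no forbidden pair. It has four linear orders in which $a$ and $b$ precede $c$ and $d$. Let $B\in\mathcal K_4$ be the disjoint union of these four ordered paths. Let $r$ be the number of families of subsets of $2^{[4]}$. Take $H$ from Lemma 2 and $P=P_\Gamma$ from Theorem 1. By Lemma 4, it remains to exclude flag triangulations.

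Suppose that $\mathcal T$ is a flag lattice triangulation of $P$. Color each admissible set $S$ by the triangulation that $\mathcal T$ induces on $Q(H[S])$, identifying $S$ with $[|S|]$ in increasing order. We work in the copy of $B$ given by Lemma 2. We write stable sets as words and identify them with their images in $P$.

Two disjoint stable sets whose union induces a connected graph span an edge of $P$. This edge is the face on which the coordinates outside the union vanish and the edge inequalities inside it are tight. So in each of the four paths, $\mathcal T$ contains
$$[ac,bd],\quad[b,c],\quad[ac,b],\quad[bd,c].\tag{3}$$

The points $c,d,ac,ad$ form a square face, so $\mathcal T$ contains one of $[ac,d]$ and $[ad,c]$. The ordered graph on $\{a,c,d\}$ has the same isomorphism type in all four paths. Hence exchanging the order of $c$ and $d$ exchanges these two alternatives. Likewise, exchanging the order of $a$ and $b$ exchanges the alternatives $[bd,a]$ and $[ad,b]$. Each of the four combinations therefore occurs in one of the paths.

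Within the paths, all pairs $u,v$ of nonadjacent vertices have the same color. This leaves two cases for the square with vertices $\emptyset,u,v,uv$.

Suppose that its diagonal is always $[\emptyset,uv]$. Choose the path with $[ad,c]$ and $[ad,b]$. By (3) and flagness, both $\{\emptyset,ac,bd\}$ and $\{ad,b,c\}$ are simplices.

Suppose instead that its diagonal is always $[u,v]$. Choose the path with $[ac,d]$ and $[bd,a]$. Then both $\{ac,b,d\}$ and $\{bd,a,c\}$ are simplices.

In either case, two distinct simplices have the barycenter $\iota(\frac13\chi_{\{a,b,c,d\}})$. This is impossible in a triangulation. ∎

### 4.2. Weights on the vertices of a unit hypercube

Every D-convex set has a quadratic triangulation, induced by a reflected Freudenthal division. We now show that no single weight gives small nonfaces on all D-convex subsets of a large hypercube.

Order $\{0,1\}^d$ lexicographically. For $W:\{0,1\}^d\times\{0,1\}^d\to\mathbb R$, put
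$$D(u,u';v,v')=W(u,v')+W(u',v)-W(u,v)-W(u',v').$$
We call $W$ *strictly Monge* if $D(u,u';v,v')>0$ whenever $u<u'$ and $v<v'$. This condition is unchanged when the order is reversed on both factors. Removing inversions one at a time gives the usual consequence:

**(M)** Among the bijections between two subsets of $\{0,1\}^d$ of equal size, the increasing bijection is the unique one of minimum total weight.

**Lemma 5.** *For every $d$ there is $n$ such that, for every generic weight $w$ on $\{0,1\}^n$, there is a cube embedding $\theta:\{0,1\}^{d}\times\{0,1\}^d\to\{0,1\}^n$ for which $W=w\circ\theta$ is strictly Monge.*

*Proof.* By permuting and reflecting the parameters of a cube embedding, we may assume that the first component involving $j$ is $t_j$, and that these first components appear in the order $j=1,\dots,d$. The embedding then preserves the lexicographic order.

Take $n_2$ from Lemma 3 for two colors. Take $n_1$ from Lemma 3 for $2^m$ colors, where $m$ is the number of two-element subsets of $\{0,1\}^{n_2}$. Put $n=n_1+n_2$.

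For $x<x'$ in $\{0,1\}^{n_1}$ and $y<y'$ in $\{0,1\}^{n_2}$, consider the sign of
$$w(x,y')+w(x',y)-w(x,y)-w(x',y'),$$
which is nonzero by genericity. Color $\{x,x'\}$ by the list of these signs over all $\{y,y'\}$. Lemma 3 gives an order-preserving embedding $\varphi$ on whose image the list is constant. This list is a two-coloring of the pairs $\{y,y'\}$, so a second application gives an order-preserving embedding $\psi$ on whose image the sign is constant.

If the sign is positive, put $\theta(u,v)=(\varphi(u),\psi(v))$. Otherwise put $\theta(u,v)=(\varphi(u),\psi(\mathbf 1-v))$. ∎

A *geodesic* is a sequence of distinct points of $\{0,1\}^d$ along which each coordinate changes at most once. Its points are affinely independent, since consecutive differences have disjoint nonempty supports.

**Lemma 6.** *Let $l\ge2$ and $d=3(l-1)$, and let $W$ be strictly Monge. There are geodesics $u_0,\dots,u_l$ and $v_0,\dots,v_l$ such that, with $\prec$ either the lexicographic order or its reverse,*
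$$u_0\prec u_l\prec u_1\prec\dots\prec u_{l-1},\qquad v_l\prec v_0\prec v_1\prec\dots\prec v_{l-1},\tag{4}$$
*and*
$$D(u_0,u_l;v_l,v_0)>D(u_l,u_{l-1};v_0,v_{l-1}).\tag{5}$$

The proof, given in Appendix A, exhibits two candidates and shows that one of them satisfies (5).

**Theorem 3 (Weights on a unit hypercube).** *For every $k\ge3$ there is $n$ such that, for every generic weight $w$ on $\{0,1\}^n$, some D-convex set $Y\subseteq\{0,1\}^n$ has a $k$-element subset that is critical for $(Y,w|_Y)$.*

*Proof.* Put $l=k-1$ and $d=3(l-1)$, and take $n$ from Lemma 5. Cube embeddings preserve D-convexity and affine relations. It therefore suffices to find $Y$ in $\{0,1\}^d\times\{0,1\}^d$ for the strictly Monge weight $W=w\circ\theta$. With the geodesics of Lemma 6, put
$$Y=\{(u_i,v_j)\mid i\le j+1\},\qquad M=\{(u_i,v_i)\mid 0\le i\le l\}.$$

The majority of three points of a geodesic is the point with the median index, and medians preserve the inequality $i\le j+1$. Thus $Y$ is majority-closed. The points $(u_0,v_0)$ and $(u_l,v_l)$ form a relative opposite pair, so $Y$ is D-convex by Lemma 1.

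We first show that $M\setminus\{(u_h,v_h)\}$ is a simplex for each $h$. By affine independence, the feasible solutions of (1) for this set are the doubly stochastic matrices indexed by $\{0,\dots,l\}\setminus\{h\}$ and supported on $i\le j+1$. By Birkhoff's theorem, it suffices to compare permutations $\pi$ of this index set with $i\le\pi(i)+1$.

If $i>h$, then $\pi(i)\ge h$, and hence $\pi(i)>h$. So $\pi$ preserves each of the intervals $\{i<h\}$ and $\{i>h\}$. Neither interval contains both $0$ and $l$. By (4), the map $u_i\mapsto v_i$ is therefore increasing on each interval. By (M), the identity is optimal, as required.

Next put
$$M'=\{(u_0,v_l)\}\cup\{(u_{i+1},v_i)\mid 0\le i<l\}\subseteq Y.$$
This set has the same size and sum as $M$. To compare their weights, we use two auxiliary sets, which need not lie in $Y$:
$$\begin{aligned}
M_0&=\{(u_0,v_l),(u_l,v_0)\}\cup\{(u_i,v_i)\mid1\le i\le l-1\},\\
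M_1&=\{(u_0,v_l),(u_l,v_{l-1}),(u_{l-1},v_0)\}\cup\{(u_i,v_i)\mid1\le i\le l-2\}.
\end{aligned}$$
Writing $W(\cdot)$ for total weight, we have
$$W(M)-W(M_0)=D(u_0,u_l;v_l,v_0),\qquad W(M_1)-W(M_0)=D(u_l,u_{l-1};v_0,v_{l-1}).$$
So (5) gives $W(M_1)<W(M)$.

Both $M'$ and $M_1$ contain $(u_0,v_l)$ and $(u_l,v_{l-1})$. Their other elements match $u_1,\dots,u_{l-1}$ with $v_0,\dots,v_{l-2}$, and in $M'$ this matching is increasing. By (M), we get $W(M')\le W(M_1)<W(M)$. Hence $M$ is critical. ∎

### 4.3. Regular triangulations and Gröbner bases

In Theorem 3, the set $Y$ is chosen after the weight. The next lemma lets us choose one polytope before the weight.

**Lemma 7.** *Let $n\ge1$, and let $\Lambda$ be a finite set of real vectors indexed by $\{0,1\}^n$. There is a good graph $\Gamma$ such that, for every generic weight $w$ on $P_\Gamma\cap\mathbb Z^N$, there is a generic weight $w'$ on $\{0,1\}^n$ with the following property. For every D-convex $Y\subseteq\{0,1\}^n$, some injective affine map $\kappa:\mathbb R^n\to\mathbb R^N$ sends $Y$ onto the set of integer points of a face of $P_\Gamma$, and*
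$$\operatorname{sgn}\sum_{y\in Y}\lambda_y\,w(\kappa(y))=\operatorname{sgn}\sum_{y\in Y}\lambda_y\,w'(y)\tag{6}$$
*for all $\lambda\in\Lambda$ supported on $Y$.*

*Proof.* Fix a linear order on $L=[n]\times\{0,1\}$. Let $G_0$ be the perfect matching that joins $(i,0)$ to $(i,1)$ for each $i$. Let $\mathcal G$ be the family of bipartite graphs on $L$ containing $G_0$, regarded as marked graphs with no forbidden pair. Put
$$A(y)=\{(i,y_i)\mid i\in[n]\},\qquad Y(G)=\{y\in\{0,1\}^n\mid A(y)\text{ is stable in }G\}.$$
The affine map $y\mapsto\chi_{A(y)}$ identifies $Y(G)$ with the vertex set of the face of $Q(G)$ on which all edges of $G_0$ are tight.

We first construct $\Gamma$. For $G\in\mathcal G$ and an edge $ab$ of $G$ outside $G_0$, define a marked graph $B(G,ab)$ as follows. Replace $a$ by two copies $a_1,a_2$, consecutive in the order, and likewise replace $b$ by $b_1,b_2$. The copies inherit the adjacencies to $L\setminus\{a,b\}$. Among the four copies, the only edges are $a_1b_1$ and $a_2b_2$. The forbidden pairs are $\{a_1,a_2\}$ and $\{b_1,b_2\}$.

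The maximal admissible sets of $B(G,ab)$ are
$$S_{ij}=(L\setminus\{a,b\})\cup\{a_i,b_j\}\qquad(i,j\in\{1,2\}).$$
The sets $S_{11}$ and $S_{22}$ induce the ordered graph $G$, while $S_{12}$ and $S_{21}$ induce $G-ab$. Hence $B(G,ab)\in\mathcal K_{2n}$. Let $B$ be the disjoint union of $G_0$ and all the $B(G,ab)$. Take $H$ from Lemma 2 with $r=3^{|\Lambda|}$, and take $\Gamma$ and $\iota$ from Theorem 1.

Let $w$ be given. If an admissible set $S$ of $H$ induces a copy of $G\in\mathcal G$, let $A_S(y)\subseteq S$ correspond to $A(y)$, and put
$$w_S(y)=w\big(\iota(\chi_{A_S(y)})\big)\qquad(y\in Y(G)).$$
Color $S$ by the list of signs of $\sum_y\lambda_yw_S(y)$ for $\lambda\in\Lambda$, entering $0$ when $\lambda$ is not supported on $Y(G)$. Give all other admissible sets the zero list. In the copy of $B$ given by Lemma 2, these signs depend only on $G$ and $\lambda$. Denote them by $\sigma_G(\lambda)$.

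We next show that deleting an edge does not change these signs. Consider $B(G,ab)$, and let $y\in Y(G)$. The stable set $A(y)$ misses $a$ or $b$. So $A_{S_{ij}}(y)$ is independent of $i$ or independent of $j$, and therefore
$$w_{S_{11}}(y)+w_{S_{22}}(y)=w_{S_{12}}(y)+w_{S_{21}}(y).$$
Let $\lambda\in\Lambda$ be supported on $Y(G)$. Multiply this identity by $\lambda_y$ and sum over $y$. Both sums on the left have sign $\sigma_G(\lambda)$, and both sums on the right have sign $\sigma_{G-ab}(\lambda)$. These signs are thus equal. By induction on the number of edges,
$$\sigma_G(\lambda)=\sigma_{G_0}(\lambda)\qquad\text{for all }\lambda\in\Lambda\text{ supported on }Y(G).\tag{7}$$
Put $w'=w_{S_0}$, where $S_0$ is the part $G_0$ of the copy of $B$. This is a generic weight on $Y(G_0)=\{0,1\}^n$.

Finally, let $Y$ be D-convex. Form $G$ from $G_0$ by joining $(i,\alpha)$ to $(j,\beta)$ whenever $i,j\in I_Y$ are distinct and no $y\in Y$ has $y_i=\alpha$ and $y_j=\beta$. By Lemma 1, $Y$ contains a relative opposite pair; let $c$ be one of its points. Then $A(c)$ and $L\setminus A(c)$ are both stable, so $G\in\mathcal G$. By Lemma 1 and the Baker–Pixley theorem,
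$$Y=\{y\in Y(G)\mid y_i=c_i\ (i\notin I_Y)\}.$$
Thus $Y$ corresponds to the vertex set of a face of $Q(G)$.

Choose an admissible set $S$ inducing $G$ in the copy of $B$, and let $\kappa$ be the affine extension of $y\mapsto\iota(\chi_{A_S(y)})$. By Theorem 1, $\kappa(Y)$ is the set of integer points of a face of $P_\Gamma$. Equation (7) gives (6). ∎

We can now prove the main theorem.

**Theorem 4 (Unbounded nonfaces and Gröbner degree).** *For every $k\ge3$ there is a reflexive lattice polytope $P\subseteq[-1,1]^N$ of type B, with $N$ depending on $k$, that has the following properties.*

1. *The indicator function of $X=P\cap\mathbb Z^N$ is L-extendable through its local convex extension.*
2. *For every generic weight $w$ on $X$, some $k$-element set is critical for $(X,w)$.*
3. *Every regular lattice triangulation of $P$ has a minimal nonface of size $k$.*
4. *For every term order, every Gröbner basis of the toric ideal of $P$ has an element of degree at least $k$.*

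*Proof.* Take $n$ from Theorem 3. Let $\Lambda$ consist of all vectors with entries in $\{0,\pm1\}$, together with one nonzero affine dependence for each minimal affinely dependent subset of $\{0,1\}^n$. Take $P=P_\Gamma$ from Lemma 7. Lemma 4 shows that $P$ is a reflexive lattice polytope of type B with property 1.

Given $w$, take $w'$ from Lemma 7. By Theorem 3, there are a D-convex set $Y$ and a $k$-element set $M$ that is critical for $(Y,w'|_Y)$. Let $\kappa$ be the map that Lemma 7 provides for $Y$.

An affine basis $\tau$ of $Y$ is a maximal simplex of a regular triangulation exactly when every other point $y\in Y$ is lifted above the affine interpolation of the weight on $\tau$. This is a sign condition on the unique minimal affine dependence in $\tau\cup\{y\}$. By (6), the weights $w'|_Y$ and $w\circ\kappa$ therefore induce the same triangulation of $\overline Y$. The weight comparison in Definition 1 has coefficients in $\{0,\pm1\}$, so it is preserved as well.

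Hence $\kappa(M)$ is critical for the restriction of $w$ to $\kappa(Y)$. Since $\kappa(Y)$ is the set of integer points of a face, $\kappa(M)$ is critical for $(X,w)$. This proves property 2. Properties 3 and 4 follow from Section 2.2. ∎

## 5. Conclusion

L-extendability through the local convex extension gives a reflected Freudenthal structure on every unit hypercube. We showed that, already for indicator functions of finite sets, there may be no flag lattice division of the convex hull of the whole domain. We also showed that lattice polytopes of type B admit no dimension-independent bound on the least Gröbner degree of their toric ideals. Both results answer the question of [11] negatively, and they contrast with the quadratic triangulations available in type A. They do not decide the Koszul property, which is weaker than having a quadratic Gröbner basis.

Our proof of Theorem 4 uses regularity, in the four-term identity of Lemma 7. It leaves open whether nonregular triangulations can always be chosen with minimal nonfaces of bounded size; by Theorem 2, such a bound would be at least three. It also remains to find the least dimension in which a lattice polytope of type B has no quadratic triangulation. Methods for small examples are developed in [7, 15], and related locally anti-blocking constructions are studied in [16].

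## Appendix A. Proof of Lemma 6

For $\alpha,\beta,\gamma\in\{0,1\}$, let $\langle\alpha\beta\gamma\rangle\in\{0,1\}^d$ consist of the *head* $(\alpha,\beta,\gamma)$ followed by three *blocks* of length $l-2$. The blocks are filled with $\alpha$, $\beta$ and $\gamma$, respectively. Put
$$p=\langle010\rangle,\qquad r=\langle100\rangle,\qquad q=\langle101\rangle,\qquad s=\langle110\rangle.$$
Then $p<r<q<s$.

Define the symmetric quantity $\mu(a,b)=D(a,b;a,b)$. Since $W$ is strictly Monge,
$$\mu(p,q)=D(p,r;p,q)+D(r,q;p,r)+\mu(r,q)>\mu(r,q).$$
Hence $\mu(p,q)>\mu(q,s)$ or $\mu(s,q)>\mu(q,r)$.

**Case 1: $\mu(p,q)>\mu(q,s)$.** Let $\prec$ be the lexicographic order, and put $u_0=v_l=p$ and $u_l=v_0=q$. For $1\le i\le l-1$, obtain $u_i$ from $s$ by changing the first $l-1-i$ entries of its first block to $0$. Obtain $v_i$ from $s$ in the same way, using the second block.

These points have head $110$ and increase with $i$, which gives (4). Since $u_{l-1}=v_{l-1}=s$, inequality (5) is the assumption of this case.

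Along $u_0,\dots,u_l$, the first head coordinate changes in the first step. The entries of the first block then change one at a time, and all remaining coordinates change in the last step. Along $v_0,\dots,v_l$, the first step changes the second and third head coordinates and the third block. The entries of the second block then change one at a time, and the last step changes the first head coordinate and the first block. So both sequences are geodesics.

**Case 2: $\mu(s,q)>\mu(q,r)$.** Let $\prec$ be the reverse of the lexicographic order, and put $u_0=v_l=s$ and $u_l=v_0=q$. For $1\le i\le l-1$, obtain $u_i$ from $r$ by changing the first $l-1-i$ entries of its second block to $1$. Obtain $v_i$ from $r$ in the same way, using the third block.

These points have head $100$ and decrease lexicographically with $i$, which gives (4). Since $u_{l-1}=v_{l-1}=r$, inequality (5) is the assumption of this case.

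The sequence $u_0,\dots,u_l$ changes the second head coordinate, then the entries of the second block one at a time, and finally the third head coordinate and the third block. The sequence $v_0,\dots,v_l$ does the same with "second" and "third" exchanged. So both are geodesics. ∎

## References

1. S. Backman, N. Cheung, M. Lasoń, G. Liu, M. Michałek. The Gröbner version of White's conjecture is false. arXiv:2606.13960, 2026.
2. K. A. Baker, A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143 (1975), 165–174.
3. M. Bodirsky, M. Pinsker. Reducts of Ramsey structures. *Contemp. Math.* 558 (2011), 489–519.
4. W. Bruns, J. Gubeladze, N. V. Trung. Normal polytopes, triangulations, and Koszul algebras. *J. Reine Angew. Math.* 485 (1997), 123–160.
5. J. Chou, M. Hering, S. Payne, R. Tramel, B. Whitney. Diagonal splittings of toric varieties and unimodularity. *Proc. Amer. Math. Soc.* 146 (2018); arXiv:1612.09208.
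6. V. Chvátal. Perfectly ordered graphs. *Ann. Discrete Math.* 21 (1984), 63–65.
7. J. A. De Loera, L. Ferroni, S. Morales, J. Rambau. There are matroid toric ideals without quadratic Gröbner bases. arXiv:2606.11014, 2026.
8. J. A. De Loera, J. Rambau, F. Santos. *Triangulations: Structures for Algorithms and Applications.* Springer, 2010.
9. S. Fujishige. Bisubmodular polyhedra, simplicial divisions, and discrete convexity. *Discrete Optim.* 12 (2014), 115–120.
10. R. L. Graham, B. L. Rothschild. Ramsey's theorem for $n$-parameter sets. *Trans. Amer. Math. Soc.* 159 (1971), 257–292.
11. C. Haase, A. Paffenholz, L. C. Piechnik, F. Santos. Existence of unimodular triangulations – positive results. *Mem. Amer. Math. Soc.* 270 (2021); arXiv:1405.1687.
12. H. Hirai. L-convexity on graph structures. *J. Oper. Res. Soc. Japan* 61 (2018), 71–109.
13. J. Hubička, J. Nešetřil. All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). *Adv. Math.* 356 (2019), 106791.
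14. T. Lam, A. Postnikov. Alcoved polytopes I. *Discrete Comput. Geom.* 38 (2007), 453–478.
15. S. Morales. Most $(0,1)$-polytopes are not normal. arXiv:2609.02778, 2026.
16. F. Kohl, M. Olsen, R. Sanyal. Unconditional reflexive polytopes. *Discrete Comput. Geom.* 64 (2020), 427–452.
17. K. Murota. *Discrete Convex Analysis.* SIAM, 2003.
18. J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory Ser. A* 22 (1977), 289–312.
19. S. Payne. Lattice polytopes cut out by root systems and the Koszul property. *Adv. Math.* 220 (2009), 926–935.
20. L. Scow. Characterization of NIP theories by ordered graph-indiscernibles. *Ann. Pure Appl. Logic* 163 (2012), 1624–1641.
21. B. Sturmfels. *Gröbner Bases and Convex Polytopes.* American Mathematical Society, 1996.
22. K. Yokoyama, Y. Iwamasa, K. Kimura. A characterization of functions on the integer lattice that are L-extendable through local convex extensions. arXiv preprint, October 2026.
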